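\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\tr}{{\mathrm{tr}}}
\newcommand{\Sn}{\mathcal S_n}
\newcommand{\Bn}{\mathcal B_n}
\newcommand{\Hv}{\mathcal H}
\newcommand{\Lt}{\mathcal L}

\begin{document}
\title{The Price of Selection in Cross-Validated\\ Inference on Many Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many analyses pick the best of $m$ candidates and then use the same $n$ observations to say how good it is. Cross-validating a stable selection rule gives normal inference in this problem, but the exponential weights used to obtain stability can incur a bias of larger order than $(\log m)/\sqrt n$. In this article we determine how much of this loss is necessary.

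We first show that the cost of stability is governed by the redundancy of the candidates and not by their number. If the covariance matrix has operator norm at most $\Lambda$, the distance that a stable rule must keep from the empirical best is of exact order $\sqrt{\log(e\Lambda)/n}$ in the worst case. For bounded $\Lambda$, one can select a mixture of candidates that all lie within a slowly diverging number of standard errors of the empirical best, and still cover its value with an interval of ordinary, unadjusted length. No method of inference can do this for a single selected candidate.

We then find the loss that no method can avoid. For Gaussian data with any covariance matrix, the minimax rate for testing many means, for estimating their maximum, and for excluding a model from an argmin confidence set is the Gaussian width of the candidates in contention, divided by $\sqrt n$. Selecting and then validating is therefore rate optimal under every dependence structure. The lower bound hides the best candidate in a random tree of decoys built from Talagrand's generic chaining.
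\end{abstract}

\section{Introduction}

An analyst who compares many models, treatments or decision rules usually wants two things from one sample: a good candidate, and an honest statement of how good it is. The two goals interfere, because the candidate that looks best has been favored by the noise.

In the basic form of the problem, we observe i.i.d.\ vectors $X_1,\dots,X_n\in\R^m$ with mean $\vartheta$ and covariance $\Sigma$. We want a lower confidence bound for $\theta=\max_s\vartheta_s$, or a test of
\begin{equation}\label{eq:test}
H_0:\ \theta\le0\qquad\text{against}\qquad H_a:\ \theta>0 .
\end{equation}
Applying such a test to differences of losses gives a confidence set for the best model.

\citet[Sections 5.3 and 5.4]{lei2025}, following \citet{zhang2024}, solves this problem by cross-validation (CV). Each observation evaluates a mixture of candidates chosen from the other observations, with weights proportional to $\exp(\lambda\hat\vartheta_s)$. When $\lambda=o(\sqrt n)$ the weights are stable, and the statistic is asymptotically normal without conditioning or a union bound. The price is a bias of order $\log(m+n)/\lambda$.

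This bias is real. If one candidate leads $m-1$ tied ones by $(\log m)/(2\lambda)$, Jensen's inequality shows that its weight is $O_P(m^{-1/2})$. The method can thus lose more than $(\log m)/\sqrt n$, where a Bonferroni correction loses only $\sqrt{2(\log m)/n}$. This raises two questions. How much does stability have to cost? And how much must every method lose?

\subsection{Inference on the Best Candidate: A Brief History}

The classical solution is simultaneous inference \citep{gupta1965}. \citet{cck2019} extended it to high dimensions and arbitrary dependence, and proved a minimax lower bound using independent coordinates. Later refinements discount candidates that are clearly inferior \citep{zrnic2024,multiplicity2026}. A second approach conditions on the selection \citep{andrews2024} or randomizes it \citep{zrnic2023,bakshi2026}.

A third approach selects and evaluates on different observations \citep{luedtke2018,zhang2024}. The strongest optimality result of this kind that we know is due to \citet{kim2025}. They show that sample splitting is valid in any dimension and attains a locally minimax rate, given by the square root of the logarithm of the number of close competitors. That rate is a worst case over dependence structures. It does not describe a given collection of correlated candidates, which is the usual situation in model comparison. An even split also inflates both the selection error and the standard error by $\sqrt2$.

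\subsection{The Price of Stability}

Let the data be bounded and let $\|\Sigma\|_{\rm op}\le\Lambda$, where $\Lambda\ge1$. We construct weights supported on the candidates within $\delta$ of the empirical best. They are stable enough for normal inference as soon as
\[
\delta\gg\sqrt{\log(e\Lambda)/n},
\]
and this order cannot be improved (Theorems~\ref{thm:lip} and~\ref{thm:main}, Proposition~\ref{pro:tol}). The number of candidates does not appear. The rule uses a rough estimate of $\Sigma$. Without one, $\delta\gg\log(e\Lambda)/\sqrt n$ suffices.

For weakly dependent candidates, one procedure therefore has the standard error of the unadjusted interval and the sharp selection error of $\sqrt{2\log m}$ standard errors. It also reduces to the oracle one-sample procedure when one candidate stands out. Mixing is essential: a single candidate chosen equally close to the top can require intervals that are longer by a factor of nearly $(\log m)^{1/4}$, whatever method constructs them (Theorem~\ref{thm:single}).

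\subsection{The Price of Multiplicity}

For $J\subseteq[m]$, define the Gaussian width
\begin{equation}\label{eq:width}
W(J)=\E\max_{s\in J}|G_s|,\qquad G\sim N(0,\Sigma).
\end{equation}
Selecting among the candidates in $J$ incurs an error of order at most $W(J)/\sqrt n$. One might hope that a test could do better, since it only has to decide whether a good candidate exists and need not find one. Theorem~\ref{thm:minimax} shows that it cannot. In the Gaussian model, for \emph{every} $\Sigma$ and \emph{every} set $J$ of contenders, the minimax separation in \eqref{eq:test} is of exact order $W(J)/\sqrt n$. One test attains all these rates without knowing $\Sigma$ or $J$.

\subsection{Outline of This Article}

Section~\ref{sec:cv} gives the normal approximation for a general selection rule. Section~\ref{sec:stab} determines the price of stability. Section~\ref{sec:power}, which can be read independently, determines the optimal power under arbitrary dependence. Section~\ref{sec:app} treats argmin confidence sets and estimators tuned by CV.

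\subsection{Notation}

\begin{itemize}
\item $[m]=\{1,\dots,m\}$, $n_\tr=n-1$, and $\mathbb S_{m-1}$ is the probability simplex in $\R^m$.
\item $\hat\vartheta$ is the sample mean, $s^*$ is a maximizer of $\vartheta$, and $\Delta_s=\theta-\vartheta_s$.
\item $\|\cdot\|_q$ is the vector $\ell_q$ norm, $\|v\|_\Sigma^2=v^T\Sigma v$, and $\|\cdot\|_{L_q}$ is the $L_q$ norm of a random variable.
\item $\nabla_i h$ is the change in $h$ when $X_i$ is replaced by an independent copy, and $\E_i$ integrates over $X_i$ only.
\item $u_\beta$ is the upper $\beta$-quantile of $N(0,1)$, with $\beta\in(0,1/2]$, and $\bar\Phi$ is the normal tail function.
\item $C$ is a universal constant that may change from line to line. Subscripts show any dependence on parameters. In limits, $m$ and the distribution may change with $n$.
\end{itemize}

\section{Cross-Validating a Stable Selector}\label{sec:cv}

In this section we reduce the inference problem to two properties of the selection rule. Here and in Section~\ref{sec:stab} we assume $|X_{i,s}|\le1$ and write $\sigma^2=\max_s\Sigma_{ss}\le1$.

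\subsection{The Basic Setup}

\begin{definition}[Selector]
A selector is a symmetric function $\hat w$ of $n_\tr$ observations with values in $\mathbb S_{m-1}$. Its instability and its regret are
\[
\Sn=\Big(\frac{n_\tr}{2}\,\E\|\nabla_1\hat w\|_\Sigma^2\Big)^{1/2},
\qquad
\Bn=\|\theta-\hat w^T\vartheta\|_{L_2}.
\]
\end{definition}

Let $\hat w^{(-i)}$ be the selector computed without $X_i$, and put
\[
Q_i=X_i^T\hat w^{(-i)},\qquad T_n=\frac1n\sum_{i}Q_i,\qquad
\hat\sigma_n^2=\frac1n\sum_i(Q_i-T_n)^2 .
\]
The \emph{selected mixture} is $\bar w=n^{-1}\sum_i\hat w^{(-i)}$. Its value $\bar R=\bar w^T\vartheta$ is the mean performance of the policy that uses candidate $s$ with probability $\bar w_s$. Since $\bar R\le\theta$, a lower confidence bound for $\bar R$ is also one for $\theta$.

\subsection{Normal Approximation}

Let $w^\circ=\E\hat w$, $\zeta_i=(X_i-\vartheta)^Tw^\circ$ and $\sigma_n=\|w^\circ\|_\Sigma\le\sigma$.

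\begin{proposition}\label{pro:clt}
Every selector satisfies the following.
\begin{enumerate}
\item[(a)] $\big\|\sqrt n(T_n-\bar R)-n^{-1/2}\sum_i\zeta_i\big\|_{L_2}\le\sqrt2\,\Sn$.
\item[(b)] $\|\hat\sigma_n-\sigma_n\|_{L_2}\le\Sn+\Bn+2n^{-1/4}$.
\item[(c)] For $\eta\in(0,1]$ and either sign,
\[
\P\big\{\pm\sqrt n(T_n-\bar R)>u_\beta\hat\sigma_n+\eta\big\}
\le\beta+C_\beta\,\eta^{-2}\big(\Sn^2+\Bn^2+n^{-1/3}\big).
\]
\end{enumerate}
\end{proposition}

The slack $\eta$ is needed only because $\sigma_n$ can vanish when the weights are spread out. If $\sigma_n$ stays bounded away from zero and $\Sn,\Bn\to0$, then (a) and (b) give $\sqrt n(T_n-\bar R)/\hat\sigma_n\rightsquigarrow N(0,1)$.

\begin{proof}
Let $\xi_i=(X_i-\vartheta)^T(\hat w^{(-i)}-w^\circ)$, so that the difference in (a) is $n^{-1/2}\sum_i\xi_i$. The Efron--Stein inequality gives $\E\xi_i^2=\E\|\hat w-w^\circ\|_\Sigma^2\le\Sn^2$. Since $\E_i\xi_i=0$, we have for $i\ne j$
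\[
\E\xi_i\xi_j=\E(\xi_i-\E_j\xi_i)(\xi_j-\E_i\xi_j)\le\tfrac12\E\|\nabla_1\hat w\|_\Sigma^2=\Sn^2/n_\tr .
\]
Summing over $i$ and $j$ proves (a).

For (b), write $Q_i=\theta+\zeta_i+\xi_i-(\theta-\vartheta^T\hat w^{(-i)})$. Let $\tilde\sigma$ be the empirical standard deviation of the $\zeta_i$. The empirical standard deviation is a seminorm bounded by the root mean square, so $\|\hat\sigma_n-\tilde\sigma\|_{L_2}\le\Sn+\Bn$. Because $|\zeta_i|\le2$, we also have $\E(\tilde\sigma-\sigma_n)^2\le\E|\tilde\sigma^2-\sigma_n^2|\le3n^{-1/2}$.

By (a), (b) and Markov's inequality, it remains for (c) to bound the probability that $\pm n^{-1/2}\sum_i\zeta_i>u_\beta\sigma_n+\eta/2$. If $\sigma_n\ge n^{-1/6}$, the Berry--Esseen theorem and $\E|\zeta_1|^3\le2\sigma_n^2$ bound it by $\beta+Cn^{-1/3}$. Otherwise Chebyshev's inequality bounds it by $4\eta^{-2}n^{-1/3}$.
\end{proof}

\subsection{Bibliographic Notes}

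Proposition~\ref{pro:clt} is a finite-sample form of the CV central limit theorem of \citet{bayle2020} and \citet{austern2020}. The proof follows \citet[Section 4.1]{lei2025}. For our purpose it matters that the weights only need to be stable in the norm $\|\cdot\|_\Sigma$. The usual analysis of exponential weights uses the $\ell_1$ norm, which can be far larger.

\section{Stable Selection Without a Dimension Penalty}\label{sec:stab}

In this section we construct a selector that stays close to the empirical best, apply Proposition~\ref{pro:clt} to it, and show that the result is sharp.

\subsection{A Sparse Selector}

For $\Lambda\ge1$, let $\mathcal M_\Lambda$ be the set of positive semidefinite $m\times m$ matrices with diagonal entries at most $1$ and operator norm at most $\Lambda$. Suppose that $\Sigma\in\mathcal M_\Lambda$, which always holds with $\Lambda=m$. Fix a tolerance $\delta>0$ and a working matrix $M\in\mathcal M_\Lambda$. With $p=\max(2,\log\Lambda)$, define
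\begin{equation}\label{eq:selector}
w(y)=\mathop{\rm argmax}_{w\in\mathbb S_{m-1}}
\Big\{\frac3\delta\,y^Tw-\frac p{p+1}\sum_sw_s^{1+1/p}-\frac12w^TMw\Big\},\qquad y\in\R^m .
\end{equation}
The objective is strictly concave, so the maximizer is unique.

\begin{theorem}[Dimension-Free Stability]\label{thm:lip}
Let $M,\Sigma\in\mathcal M_\Lambda$ and $\max_{s,t}|M_{st}-\Sigma_{st}|\le\gamma$. For all $m$ and all $y,y'\in\R^m$:
\begin{enumerate}
\item[(a)] $w_s(y)>0$ only if $y_s>\max y-\delta$;
\item[(b)] $\|w(y)-w(y')\|_\Sigma\le C\sqrt{p+\gamma p^2}\;\|y-y'\|_\infty/\delta$.
\end{enumerate}
\end{theorem}

The proof separates heavy weights from light ones. The heavy weights behave like exponential weights on about $\Lambda^2$ candidates, and the quadratic penalty damps their movement. The light weights can move a great deal in $\ell_1$. However, that movement is spread over many more than $\Lambda$ candidates, so it averages out in $\|\cdot\|_\Sigma$.

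\begin{proof}
Write $w=w(y)$ and $w'=w(y')$. The optimality conditions for \eqref{eq:selector} say that, for some $\tau\in\R$,
\begin{equation}\label{eq:kkt}
w_s=\big(3y_s/\delta-(Mw)_s-\tau\big)_+^p\qquad\text{for all }s .
\end{equation}
We have $\|Mw\|_\infty\le1$. The bound $w_t\le1$ for all $t$ gives $\tau\ge3\max y/\delta-2$, while $w_s>0$ gives $3y_s/\delta>\tau-1$. This proves (a).

For (b), let $\tau'$ be the threshold for $y'$, and put
\[
v=w-w',\qquad d=3(y-y')/\delta,\qquad h=\|d\|_\infty,\qquad g_s=d_s-(Mv)_s-(\tau-\tau').
\]
We may assume $v\ne0$. Let $\mu_s=\max(w_s,w_s')$, so that $\sum_s\mu_s\le2$. By \eqref{eq:kkt} and the mean value theorem,
\[
v_s=D_sg_s\qquad\text{with}\qquad 0\le D_s\le p\,\mu_s^{1-1/p}.
\]
Let $\Hv=\{s:\mu_s\ge e^{-2p}\}$ and let $\Lt$ be its complement. Since $p\ge2$ and $\Lambda\le e^p$,
\begin{equation}\label{eq:HL}
\sum_{s\in\Hv}D_s\le2e^2p,\qquad
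\Lambda\sum_{s\in\Lt}D_s^2\le2\Lambda p^2e^{4-2p}\le\frac Cp .
\end{equation}
We write $v_\Hv$ and $v_\Lt$ for the restrictions of $v$ to these sets, extended by zero.

\textbf{Step 1: an energy bound.}
Let $t$ be the $D$-weighted mean of $d$ over $\Lt$, with $t=0$ if these weights all vanish. Then $|t|\le h$. Define $a_s=D_s(d_s-t)\mathbf 1(s\in\Lt)$ and $b=v-a$. Both $a$ and $b$ sum to zero, and \eqref{eq:HL} gives $\|a\|_M^2\le Ch^2/p$. Moreover $b_s=D_s\tilde g_s$, where
\[
\tilde g_s=(d_s-t)\mathbf 1(s\in\Hv)-(Mv)_s-(\tau-\tau'-t).
\]
Let $\mathcal E=\sum_sD_s\tilde g_s^2=b^T\tilde g$. Since $b_\Hv=v_\Hv$, the Cauchy--Schwarz inequality and \eqref{eq:HL} give $\|v_\Hv\|_1\le(2e^2p\,\mathcal E)^{1/2}$. Expanding $b^T\tilde g$ and using $\sum_sb_s=0$,
\[
\mathcal E+\|v\|_M^2=\sum_{s\in\Hv}v_s(d_s-t)+a^TMv
\le2h(2e^2p\,\mathcal E)^{1/2}+\|a\|_M\|v\|_M .
\]
Hence $\mathcal E+\|v\|_M^2\le8e^2ph^2+\|a\|_M^2\le Cph^2$, and so
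\begin{equation}\label{eq:energy}
\|v\|_M\le C\sqrt p\,h,\qquad\|v_\Hv\|_1\le Cph .
\end{equation}

\textbf{Step 2: the light weights.}
The diagonal of $M$ is at most $1$, so $\|Mv\|_\infty\le\|v\|_M$. Since $\sum_sD_sg_s=0$, the number $\tau-\tau'$ is a weighted mean of the entries of $d-Mv$. Therefore $\|g\|_\infty\le2(h+\|v\|_M)\le C\sqrt p\,h$. By \eqref{eq:HL},
\begin{equation}\label{eq:light}
\max\big(\|v_\Lt\|_\Sigma^2,\|v_\Lt\|_M^2\big)\le\Lambda\|g\|_\infty^2\sum_{s\in\Lt}D_s^2\le Ch^2 .
\end{equation}

\textbf{Step 3: the heavy weights.}
By \eqref{eq:energy} and \eqref{eq:light},
\[
\|v_\Hv\|_\Sigma^2\le\|v_\Hv\|_M^2+\gamma\|v_\Hv\|_1^2
\le(\|v\|_M+\|v_\Lt\|_M)^2+C\gamma p^2h^2\le C(p+\gamma p^2)h^2 .
\]
Together with \eqref{eq:light}, this proves (b).
\end{proof}

\begin{remark}[Choice of $M$]\label{rem:M}
The choice $M=0$, $\gamma=1$ needs no knowledge of $\Sigma$ beyond the bound $\Lambda$. The weights are then found from \eqref{eq:kkt} by solving one scalar equation. This choice is already of the best order when $\Lambda$ is bounded.

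For large $\Lambda$, set aside $n_0$ observations, and let $M$ be an element of $\mathcal M_\Lambda$ that is closest to their sample covariance in the entrywise maximum norm. By Hoeffding's inequality, its error is $O_P(\sqrt{\log(2m)/n_0})$. If $p^2\log(2m)=o(n)$, some $n_0=o(n)$ achieves $\gamma=1/p$ with probability tending to one. The results below then apply to the remaining observations, conditionally on $M$.
\end{remark}

\subsection{Inference on the Selected Mixture}

Let the selector be $w(\cdot)$ applied to the mean of the training observations. Take any sequence $a_n\to\infty$, however slowly diverging, and set
\begin{equation}\label{eq:delta}
\delta=a_n\sqrt{\frac{p+\gamma p^2}n},\qquad
\eta_n=\Big(a_n^{-1}+\delta+\sqrt{\frac{\log(2m)}n}+n^{-1/6}\Big)^{1/2}.
\end{equation}
We call a non-random set $J\subseteq[m]$ a \emph{set of contenders} if
\[
\sum_{s\notin J}\exp\{-n(\Delta_s-2\delta)_+^2/2\}\to0 .
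\]
The set $J=[m]$ always qualifies. The procedure does not use $J$.

\begin{theorem}[Nominal Inference After Selection]\label{thm:main}
Let $M,\Sigma,\gamma$ be as in Theorem~\ref{thm:lip}, and assume that $\log m=o(n)$ and $\delta\to0$.
\begin{enumerate}
\item[(a)] Every $s$ with $\bar w_s>0$ satisfies $\hat\vartheta_s>\max\hat\vartheta-\delta-4/n$.
\item[(b)] The interval $T_n\pm(u_{\beta/2}\hat\sigma_n+\eta_n)/\sqrt n$ covers $\bar R$ with probability at least $1-\beta-o(1)$. Its half-length is at most $(u_{\beta/2}\,\sigma+o_P(1))/\sqrt n$.
\item[(c)] The bound $L_n=T_n-(u_\beta\hat\sigma_n+\eta_n)/\sqrt n$ satisfies $\P(L_n\le\theta)\ge1-\beta-o(1)$. For every set of contenders $J$, both $\theta-\bar R$ and $\theta-L_n$ are at most
\[
(\sigma+o(1))\sqrt{\frac{2\log|J|}n}+\delta+O_P(n^{-1/2}).
\]
\item[(d)] If $\{s^*\}$ is a set of contenders, then with probability tending to one, $T_n$ and $\hat\sigma_n$ are the sample mean and standard deviation of coordinate $s^*$.
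\end{enumerate}
\end{theorem}

The leading term in (c), including its constant, is the detection boundary for one nonzero mean among $|J|$ independent Gaussian coordinates \citep{ingster2003}. With $\gamma=1/p$ and $a_n$ diverging slowly enough, $\delta$ is of smaller order than $\sqrt{(\log|J|)/n}$ whenever $|J|\to\infty$ and $\Lambda=|J|^{o(1)}$. In that range stability costs nothing to first order. Parts (b) and (d) show that nothing is lost in the standard error either.

\begin{proof}
Removing one observation changes the sample mean by at most $2/n$ in each coordinate. So (a) follows from Theorem~\ref{thm:lip}(a).

Replacing one training observation changes the training mean by at most $2/n_\tr$ in each coordinate. Theorem~\ref{thm:lip}(b) therefore gives $\Sn\le C/a_n$. By Theorem~\ref{thm:lip}(a), $\theta-\hat w^T\vartheta$ is at most $\delta$ plus twice the largest coordinate error of the training mean. Hoeffding's inequality then gives $\Bn\le\delta+C\sqrt{\log(2m)/n}$. Thus $\eta_n\to0$ and $\Sn+\Bn+n^{-1/6}\le C\eta_n^2$. Proposition~\ref{pro:clt} now yields (b), the coverage claim in (c), and $L_n=\bar R+O_P(n^{-1/2})$.

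Let $J$ be a set of contenders and put $Z=\hat\vartheta-\vartheta$. By Hoeffding's inequality, with probability tending to one, $\hat\vartheta_s<\theta-2\delta$ for all $s\notin J$. Since $\sqrt n\,\delta\to\infty$, also $\hat\vartheta_{s^*}\ge\theta-\delta+4/n$ with probability tending to one. On these events, (a) shows that $\bar w$, and hence every $\hat w^{(-i)}$, is supported on $J$. This proves (d). On the same events, (a) gives
\[
\theta-\bar R\le\max_{s\in J}Z_s-Z_{s^*}+\delta+4/n .
\]
By Bernstein's inequality and a union bound, with probability at least $1-e^{-x}$,
\[
\max_{s\in J}Z_s\le\sigma\sqrt{\frac{2(\log|J|+x)}n}+\frac{2(\log|J|+x)}{3n}.
\]
Since $\log|J|=o(n)$ and $Z_{s^*}=O_P(n^{-1/2})$, part (c) follows.
\end{proof}

\subsection{Sharpness}

We first show that no stable selector can have a tolerance of smaller order than $\sqrt{\log(e\Lambda)/n}$.

\begin{proposition}\label{pro:tol}
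Let $\Lambda\ge2$ and $d=\lfloor\log_2\Lambda\rfloor\le n_\tr$. There is a distribution with $|X_{i,s}|\le1$ and $\Sigma\in\mathcal M_\Lambda$ under which every selector with $\Sn\le1/6$ satisfies
\[
\E\big(\max y-\hat w^Ty\big)\ge\tfrac14\sqrt{d/n_\tr},
\]
where $y$ is the training mean.
\end{proposition}

\begin{proof}
Index the candidates by $s\in\{-1,1\}^d$. Let $X_{i,s}=r_is_{I_i}$, where $I_i$ is uniform on $[d]$ and $r_i$ is an independent uniform sign. Then $\vartheta=0$ and $\|\Sigma\|_{\rm op}\le2^d\le\Lambda$.

Put $N_j=\sum_{i\le n_\tr}r_i\mathbf 1(I_i=j)$ and $\nu=n_\tr/d\ge1$. We have $\E N_j^2=\nu$ and $\E N_j^4\le4\nu^2$, so H\"older's inequality gives $\E|N_j|\ge\sqrt\nu/2$. Hence $\E\max y=\sum_j\E|N_j|/n_\tr\ge\frac12\sqrt{d/n_\tr}$.

On the other hand, $\|v\|_\Sigma^2=d^{-1}\sum_j(\sum_sv_ss_j)^2$, so $|v^TX_1|\le\sqrt d\,\|v\|_\Sigma$ for every $v$. Using symmetry and $\vartheta=0$,
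\[
\E\,\hat w^Ty=\E\,\hat w^TX_1=\E(\nabla_1\hat w)^TX_1\le\sqrt{2d/n_\tr}\;\Sn\le\tfrac14\sqrt{d/n_\tr}.\qedhere
\]
\end{proof}

The next result shows that Theorem~\ref{thm:main} has no counterpart for a single selected candidate. It applies to every method of inference, including conditional, simultaneous and randomized methods.

\begin{theorem}[Mixing Is Necessary]\label{thm:single}
Let $m$ exceed a universal constant, let $D\ge0$, and let $n\ge n_0(m,D)$. Consider data with independent coordinates taking values in $\{-1,1\}$. Let $\hat s$ be any possibly randomized index with $\hat\vartheta_{\hat s}\ge\max\hat\vartheta-D/\sqrt n$. Let $\hat C$ be any interval with $\P(\vartheta_{\hat s}\in\hat C)\ge3/4$ for all $\vartheta$. Then for some $\vartheta$, with probability at least $1/2$,
\[
{\rm length}(\hat C)\ge\frac{(\log m)^{1/4}}{15\sqrt{(1+D)n}} .
\]
\end{theorem}

\begin{proof}
Put $a=\frac12\sqrt{\log m}$, $\nu=a/(1+D)$ and $Y_s=\sqrt n\,\hat\vartheta_s$. Write $\vartheta_s=\tanh(x_s/\sqrt n)$. The likelihood of coordinate $s$ is proportional to $e^{x_sY_s}/\cosh^n(x_s/\sqrt n)$. Give $x_s$ the prior density proportional to
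\[
\cosh^n(x/\sqrt n)\,e^{-(x+a)^2/(2\nu)}\qquad\text{on }[-2a,-a].
\]
The posterior is then $N(-a+\nu Y_s,\nu)$ restricted to $[-2a,-a]$.

Suppose that $Y_s\in[-1-D,0]$. The center of this normal law then lies in $[-2a,-a]$, an interval of length $a\ge2\sqrt\nu$. The restriction keeps mass at least $0.34$, so the posterior density of $x_s$ is at most $1.2/\sqrt\nu$. For large $n$, the posterior density of $\sqrt n\,\vartheta_s$ is at most $1.4/\sqrt\nu$.

Let $q(t)$ be the marginal probability that $Y_s>t$. Given $x_s=x$, this probability converges to $\bar\Phi(t-x)$ as $n\to\infty$, uniformly on $[-2a,-a]$. Also $\bar\Phi(z-1)\ge e^{z-1/2}\bar\Phi(z)$ for all $z$. Hence, for large $m$ and then large $n$,
\[
1/m\le q(0)\le1/20,\qquad q(-1)\ge100\,q(0).
\]
Draw the first $m'=\lfloor1/(10q(0))\rfloor$ parameters independently from the prior, and set the other coordinates identically to $-1$. Since $m'q(0)\in[1/20,1/10]$, we have $\max_sY_s\in[-1,0]$ with probability at least $0.9-e^{-5}>0.89$. On this event $\hat s\le m'$ and $Y_{\hat s}\in[-1-D,0]$.

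The probability that $\hat C$ covers $\vartheta_{\hat s}$ and has length at most $\sqrt{\nu/n}/10$ is therefore at most $0.11+0.14=1/4$. So $\hat C$ is longer than this with probability at least $1/2$ under the prior, and hence under some $\vartheta$.
\end{proof}

\subsection{Bibliographic Notes}

For $M=0$, the map \eqref{eq:selector} is the entmax transformation of \citet{peters2019}. Sparse soft-max functions with dimension-free Lipschitz constants from $\ell_\infty$ to $\ell_q$, $q>1$, were constructed by \citet{epasto2020}, and the case $M=0$ of Theorem~\ref{thm:lip} is close to their result. The inflated argmax of \citet{soloff2024} is a related dimension-free stabilization.

A quadratic penalty appears in $Q$-aggregation \citep{lecue2014}. \citet[Sections 5.6 and 7.3]{lei2025} suggests such a penalty for reducing variance, and suggests averaging nearly optimal models to gain stability. To our knowledge, the optimal order $\sqrt{\log(e\Lambda)}$, its consequences for inference, and the contrast between mixtures and single candidates are new.

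\section{Optimal Power Under Arbitrary Dependence}\label{sec:power}

For strongly correlated candidates, $\sqrt{\log|J|}$ can greatly overstate the difficulty of \eqref{eq:test}. In this section we find the correct rate for each covariance matrix. We work in the Gaussian model $X_i\sim N(\vartheta,\Sigma)$, where $\vartheta\in\R^m$ is unrestricted and $\Sigma$ may be singular.

\subsection{The Minimax Rate}

The \emph{hold-out test} picks the coordinate with the largest mean on the first $\lfloor n/2\rfloor$ observations. It then applies the one-sided level-$\beta$ Student test to that coordinate on the other observations. Recall the width $W(J)$ from \eqref{eq:width}.

\begin{theorem}[Testing Is as Hard as Selecting]\label{thm:minimax}
For $\varepsilon\in(0,1)$ there are constants $c_\varepsilon>0$ and $C_{\beta,\varepsilon}$ such that the following hold for all $m$, all $n\ge4$ and all $\Sigma$.
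\begin{enumerate}
\item[(a)] Fix a nonempty $J\subseteq[m]$ and $A>0$. Every level-$\beta$ test of \eqref{eq:test}, even one that knows $\Sigma$, $J$ and $A$, has power at most $\beta+\varepsilon$ at some $\vartheta$ with
\[
\max_{s\in J}\vartheta_s\ge c_\varepsilon\frac{W(J)}{\sqrt n}
\qquad\text{and}\qquad\vartheta_s\le-A\ \text{ for all }s\notin J .
\]
\item[(b)] The hold-out test has level $\beta$. Its power is at least $1-\varepsilon$ at every $\vartheta$ such that, for some $J$,
\[
\theta>C_{\beta,\varepsilon}\frac{W(J)}{\sqrt n}
\qquad\text{and}\qquad
\E\max_{s\notin J}\frac{|G_s|}{\theta\vee\Delta_s}\le\frac{\sqrt n}{C_{\beta,\varepsilon}} .
\]
\end{enumerate}
\end{theorem}

The second condition in (b) says that the candidates outside $J$ are out of contention. It is vacuous for $J=[m]$, and it holds for the alternatives in (a) when $A$ is large. The two parts therefore match for every pair $(\Sigma,J)$.

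\begin{corollary}\label{cor:est}
For every $\Sigma$ and $n\ge4$, with universal constants,
\[
\inf_{\hat\theta}\ \sup_{\vartheta\in\R^m}\E|\hat\theta-\theta|\ \asymp\ \frac{W([m])}{\sqrt n}.
\]
\end{corollary}

Thus there is no dependence structure under which a bias correction improves the worst-case rate of the naive estimate $\max\hat\vartheta$.

\begin{proof}[Proof of Corollary~\ref{cor:est}]
The estimate $\max\hat\vartheta$ gives the upper bound. Let $\rho=c_{1/4}W([m])/\sqrt n$, which we may assume is positive. If some $\hat\theta$ had maximal risk at most $\rho/8$, the test $\{\hat\theta\ge\rho/2\}$ would have level $1/4$ and power at least $3/4$ on $\{\theta\ge\rho\}$. This contradicts Theorem~\ref{thm:minimax}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(b)]
The level follows by conditioning on the first half of the sample. Let $Z$ be the error of the mean of that half, and let $\hat s$ be the selected coordinate. Put
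\[
\Gamma=\E\max_s\frac{|G_s|}{\theta\vee\Delta_s}\le\frac{2\sqrt n}{C_{\beta,\varepsilon}} .
\]
By Markov's inequality, $|Z_s|\le(\theta\vee\Delta_s)/4$ for all $s$, with probability at least $1-4\Gamma/\sqrt{\lfloor n/2\rfloor}$. On this event $\Delta_{\hat s}\le Z_{\hat s}-Z_{s^*}\le(\theta\vee\Delta_{\hat s})/2$, which forces $\Delta_{\hat s}\le\theta/2$.

The selected coordinate then has mean at least $\theta/2$. By the definition of $\Gamma$, its standard deviation is at most $\sqrt{\pi/2}\,\theta\,\Gamma$. The Student statistic therefore has noncentrality at least a universal multiple of $C_{\beta,\varepsilon}$. Taking this constant large proves the claim.
\end{proof}

\subsection{Hiding the Best Candidate Among Decoys}

The usual lower bound compares $\vartheta=0$ with a shift $\rho\Sigma e_s/\sqrt n$ toward a random coordinate $s$. This fails under dependence. Suppose that $G_s=s^Tg$, with $g\sim N(0,I_d)$ and $s$ in a fine net of the unit sphere. Then $W\asymp\sqrt d$, but a chi-square test detects such a shift once $\rho\gg d^{1/4}$.

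We instead add the \emph{same} Gaussian perturbation to the means under both hypotheses, and let only a random subset of the candidates compete. Under the alternative, this subset contains the candidate most favored by the perturbation. Under the null, it consists entirely of decoys. The subset must be large enough to hide the favored candidate, yet small enough that no decoy does nearly as well. We meet both requirements at all scales at once by arranging the decoys in a tree.

We use two classical results.

\begin{itemize}
\item \emph{The majorizing measure theorem} \citep[Theorem 2.4.1]{talagrand2014}. Let $(G_s)_{s\in J}$ be a centered Gaussian vector and $d(s,t)=\|G_s-G_t\|_{L_2}$. There are maps $\pi_k:J\to J$, $k\ge0$, with $|\pi_0(J)|=1$, $|\pi_k(J)|\le2^{2^k}$ and
\begin{equation}\label{eq:mm}
\max_{s\in J}\sum_{k\ge0}2^{k/2}d(s,\pi_k(s))\le C\,\E\max_{s\in J}G_s .
\end{equation}
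\item \emph{Gaussian hypercontractivity} \citep{nelson1973}. If $\xi$ and $H$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, then $\|\E[f(\xi)\mid H]\|_{L_2}\le\|f(\xi)\|_{L_{1+\varrho^2}}$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(a)]
By sufficiency and rescaling, we may assume that we observe one vector $Y=\vartheta+G$ and must reach the separation $c_\varepsilon W(J)$. Let $\phi$ be a possibly randomized test of level $\beta$. Put
\[
W_0=\E\max_{s\in J}G_s,\qquad\sigma_J^2=\max_{s\in J}\Sigma_{ss}.
\]
The claim is trivial if $\sigma_J=0$ or $\beta+\varepsilon\ge1$, so we exclude these cases. Bounding $|G_s|$ by one fixed $|G_{s_0}|$ plus the range of $G$ over $J$ gives $W(J)\le\sigma_J+2W_0$. Let $K_\varepsilon\ge1$ be a large constant, to be fixed in Step 5.

\textbf{Step 0: small width.}
Suppose that $W_0\le K_\varepsilon\sigma_J$, and let $s_0\in J$ have variance $\sigma_J^2$. Let $\vartheta^0$ equal $0$ at $s_0$ and be very negative elsewhere. Put $\vartheta^1=\vartheta^0+\varepsilon\Sigma e_{s_0}/\sigma_J$. The two laws of $Y$ are within $\varepsilon/2$ in total variation, and $\vartheta^1_{s_0}=\varepsilon\sigma_J\ge\varepsilon W(J)/(1+2K_\varepsilon)$. This proves the claim in this case.

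From now on assume $W_0>K_\varepsilon\sigma_J$, so that $W_0\ge W(J)/3$.

\textbf{Step 1: the perturbation.}
Let $\xi$ and $\xi'$ be independent standard Gaussian vectors. Let $\kappa\in(0,1/2]$ be a universal constant, also fixed in Step 5. Put
\[
V=\Sigma^{1/2}\xi,\qquad G=\Sigma^{1/2}\xi',\qquad H=\frac{\kappa\xi+\xi'}{\sqrt{1+\kappa^2}},
\]
and let $t^*$ be the first maximizer of $V$ over $J$.

Take the maps in \eqref{eq:mm}. Choose $K\ge1$ with $2^{2^K}\ge|J|$, and replace $\pi_K$ by the identity. Define $U_k=(\pi_0(t^*),\dots,\pi_k(t^*))$ for $0\le k\le K$. Then $U_0$ is constant, $U_k$ determines $U_{k-1}$, and the last entry of $U_K$ is $t^*$. The variable $U_k$ takes at most $N_k=2^{2^{k+1}}$ values. We only consider values that have positive probability.

\textbf{Step 2: the data reveal little about $t^*$ at each scale.}
Define the positive functions
\[
f_k(u,H)=\frac{\P(U_k=u\mid H)}{\P(U_k=u)},\qquad
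r_k(u,H)=\frac{f_k(u,H)}{f_{k-1}(u^-,H)},
\]
where $u^-$ is $u$ without its last entry. The correlation $\varrho$ of $\xi$ and $H$ satisfies $\varrho^2\le\kappa^2$. Hypercontractivity, applied to the indicator of $\{U_k=u\}$, gives
\[
\E\big[\P(U_k=u\mid H)^2\big]\le\P(U_k=u)^{2/(1+\varrho^2)}\le\P(U_k=u)^{2-2\kappa^2}.
\]
By Jensen's inequality,
\[
\E f_k(U_k,H)\le\sum_u\P(U_k=u)^{1-2\kappa^2}\le N_k^{2\kappa^2}\le\exp(\kappa^22^{k+2}).
\]
Also $\E[1/f_{k-1}(U_{k-1},H)]=1$. Set
\[
\varepsilon_k=\frac{2^{-k}\varepsilon}{10},\qquad
b_k=\frac{\exp(\kappa^22^{k+2})}{\varepsilon_k^2},\qquad
M_k=\lceil b_k/\varepsilon_k^2\rceil .
\]
Two applications of Markov's inequality give
\begin{equation}\label{eq:info}
\P\{r_k(U_k,H)>b_k\}\le2\varepsilon_k .
\end{equation}

\textbf{Step 3: the tree of decoys.}
Consider a rooted tree of depth $K$ in which each node at depth $k-1$ has $M_k$ children. We label its nodes in two ways.

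Under $\P_0$, the root has label $U_0$. The children of a node at depth $k-1$ with label $u$ receive independent labels from the law of $U_k$ given $U_{k-1}=u$. The labels are independent of $(\xi,\xi')$.

Under $\P_1$, we first choose a uniformly random path from the root to a leaf, and label it with the actual values $U_0,\dots,U_K$. All other nodes are labeled from their parents as under $\P_0$.

In both cases, let $\mathcal C\subseteq J$ be the set of last entries of the leaf labels. Under $\P_1$ we always have $t^*\in\mathcal C$. Under both laws, $G$ is independent of $V$ and the labels together.

\textbf{Step 4: the planted path cannot be detected.}
Condition on the chosen path under $\P_1$. The labels then have the same law as under $\P_0$. Given the labels, $H$ has density $f_K(u,\cdot)$ relative to its marginal law, where $u$ is the label at the end of the path.

Let $F_k$ be the average of $f_k(u,H)$ over the labels $u$ of all nodes at depth $k$. Then $F_0=1$, and $F_K$ is the likelihood ratio of $\P_1$ to $\P_0$ for the pair consisting of $H$ and the labels.

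The difference $F_k-F_{k-1}$ is the average, over nodes at depth $k-1$ with label $u$ and children's labels $u^1,\dots,u^{M_k}$, of
\[
f_{k-1}(u,H)\Big\{\frac1{M_k}\sum_{j=1}^{M_k}r_k(u^j,H)-1\Big\}.
\]
In an expectation under $\P_0$, the factor $f_{k-1}$ changes the law of $(u,H)$ to the joint law of $(U_{k-1},H)$. Given $(u,H)$, the variables $r_k(u^j,H)$ are i.i.d.\ with mean one.

Split each of these variables according to whether it exceeds $b_k$. The part below $b_k$ has conditional variance at most $b_k$. The overall mean of the part above $b_k$ is the probability in \eqref{eq:info}. Hence
\[
\E_{\P_0}|F_k-F_{k-1}|\le\sqrt{b_k/M_k}+4\varepsilon_k\le5\varepsilon_k .
\]
Summing over $k\ge1$ gives $\E_{\P_0}|F_K-1|\le\varepsilon/2$. So the two joint laws of $H$ and the labels are within $\varepsilon/4$ in total variation.

\textbf{Step 5: the decoys do poorly.}
Work under $\P_0$ and condition on the labels, which are independent of $V$. The number $n_k=M_1\cdots M_k$ of nodes at depth $k$ satisfies $\log n_k\le\kappa^22^{k+3}+C_\varepsilon k^2$. As $s$ ranges over $\mathcal C$, the pair $(\pi_{k-1}(s),\pi_k(s))$ takes at most $n_k$ values.

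Write $d_k(s)=d(\pi_{k-1}(s),\pi_k(s))$. By the Gaussian tail bound and a union bound, with probability at least $1-\sum_{k\ge0}\varepsilon_k=1-\varepsilon/5$, we have $V_{\pi_0(s)}\le C_\varepsilon\sigma_J$ and
\[
V_{\pi_k(s)}-V_{\pi_{k-1}(s)}\le d_k(s)\sqrt{2\log(n_k/\varepsilon_k)}
\le d_k(s)\big(4\kappa2^{k/2}+C_\varepsilon k\big)
\]
for all $s\in\mathcal C$ and $1\le k\le K$.

By \eqref{eq:mm}, $\sum_k2^{k/2}d_k(s)\le CW_0$. Since also $d_k(s)\le2\sigma_J$, taking a geometric mean gives $d_k(s)\le C2^{-k/4}\sqrt{\sigma_JW_0}$. Summing the increments,
\[
\max_{s\in\mathcal C}V_s\le C_1\kappa W_0+C_\varepsilon\sqrt{\sigma_JW_0},
\]
where $C_1\ge1$ is universal. Fix $\kappa=1/(4C_1)$. For $K_\varepsilon$ large enough we obtain
\begin{equation}\label{eq:null}
\P_0\Big(\max_{s\in\mathcal C}V_s\le W_0/2\Big)\ge1-\varepsilon/5 .
\end{equation}
After enlarging $K_\varepsilon$ if necessary, Gaussian concentration of $V_{t^*}=\max_{s\in J}V_s$ gives
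\begin{equation}\label{eq:alt}
\P_1\Big(\max_{s\in\mathcal C}V_s\ge3W_0/4\Big)\ge1-e^{-W_0^2/(32\sigma_J^2)}\ge1-\varepsilon/10 .
\end{equation}

\textbf{Step 6: conclusion.}
Choose $A'$ such that $\kappa\max_{s\in[m]}V_s\le A'-A$ with probability at least $1-\varepsilon/10$. Define
\[
\vartheta_s=\kappa(V_s-W_0/2)-A'\,\mathbf 1(s\notin\mathcal C),\qquad Y=\vartheta+G .
\]
Under both laws, $Y$ is $N(\vartheta,\Sigma)$ given $\vartheta$, and $Y$ is the same function of $H$ and the labels.

By \eqref{eq:null}, $\vartheta$ satisfies $H_0$ with $\P_0$-probability at least $1-0.3\varepsilon$. Step 4 then gives
\[
\E_{\P_1}\phi\le\E_{\P_0}\phi+\varepsilon/4\le\beta+0.55\varepsilon .
\]
By \eqref{eq:alt}, with $\P_1$-probability at least $1-0.2\varepsilon$, we have $\max_{s\in J}\vartheta_s\ge\kappa W_0/4\ge\kappa W(J)/12$ and $\vartheta_s\le-A$ outside $J$. If the power exceeded $\beta+\varepsilon$ at all such $\vartheta$, then $\E_{\P_1}\phi\ge(\beta+\varepsilon)(1-0.2\varepsilon)\ge\beta+0.8\varepsilon$. This is a contradiction.
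\end{proof}

\subsection{Bibliographic Notes}

The hold-out test is essentially that of \citet{kim2025}, and part (b) is a standard localization argument \citep{koltchinskii2006}. Widths normalized by gaps also appear in the bandit work of \citet{katz2020}. The new content of Theorem~\ref{thm:minimax} is part (a). \citet{blanchard2018} give related lower bounds for convex null hypotheses, with isotropic noise and Euclidean separation.

Step 4 is a layered soft covering argument from information theory \citep{wyner1975,cuff2013}. The link between hypercontractivity and the loss of information used in Step 2 goes back to \citet{ahlswede1976}.

\section{Some Applications}\label{sec:app}

\subsection{Argmin Confidence Sets}

Now let $X_{i,s}$ be the loss of model $s$ on observation $i$. We seek a set $\hat\Theta$ that contains each minimizer of $\vartheta$ with probability at least $1-\beta$.

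For bounded losses and each $r\in[m]$, apply \eqref{eq:selector} to the negated training means of the models $s\ne r$, using the corresponding principal submatrix of $M$. With these weights, compute $L_n$ from the differences $(X_{i,r}-X_{i,s})/2$. Include $r$ in $\hat\Theta$ when $L_n\le0$.

\begin{corollary}\label{cor:argmin}
Under the conditions of Theorem~\ref{thm:main}, every minimizer $r$ of $\vartheta$ satisfies $\P(r\in\hat\Theta)\ge1-\beta-o(1)$. For any $r$, let $J$ be a set of contenders for $(-\vartheta_s)_{s\ne r}$. If, for a fixed $\varepsilon>0$,
\[
\vartheta_r-\min_s\vartheta_s\ge(\sigma+\varepsilon)\sqrt{2(\log|J|)/n}+2\delta,
\]
then $\P(r\in\hat\Theta)\to0$.
\end{corollary}

\begin{proof}
The weights sum to one, so their instability and regret for the differences are half of those for $(-X_{i,s})_{s\ne r}$. Coverage follows from Proposition~\ref{pro:clt}(c), as in Theorem~\ref{thm:main}. Under the gap condition, Proposition~\ref{pro:clt}(a) and Theorem~\ref{thm:main}(c) give
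\[
2L_n=\vartheta_r-\sum_{s\ne r}\bar w_s\vartheta_s+O_P(n^{-1/2})\ge\delta-O_P(n^{-1/2}),
\]
and $\sqrt n\,\delta\to\infty$.
\end{proof}

\citet[Section 5.4]{lei2025} assumes bounded eigenvalues. In that case we can take $M=0$ and let $\sqrt n\,\delta$ diverge arbitrarily slowly. For general dependence, Theorem~\ref{thm:minimax} determines the resolution of all confidence sets.

\begin{corollary}
In the Gaussian model, fix $r$, a nonempty set $J\not\ni r$ and $A>0$. Put $W_r(J)=\E\max_{s\in J}|G_r-G_s|$. For every $\hat\Theta$ with coverage $1-\beta$, there is a $\vartheta$ such that
\[
\vartheta_r-\min_{s\in J}\vartheta_s\ge c_\varepsilon\frac{W_r(J)}{\sqrt n},\qquad
\vartheta_s\ge\vartheta_r+A\ \text{ for }s\notin J\cup\{r\},
\]
and $\P(r\in\hat\Theta)\ge1-\beta-\varepsilon$. Inverting the hold-out test attains this rate, in the sense of Theorem~\ref{thm:minimax}(b).
\end{corollary}

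\begin{proof}
Pass to the equivalent data with entries $X_{i,r}-X_{i,s}$ for $s\ne r$ and $X_{i,r}$ in position $r$. For these data, $\{r\notin\hat\Theta\}$ is a level-$\beta$ test of \eqref{eq:test}, so Theorem~\ref{thm:minimax}(a) applies. For the converse, apply part (b) to the $m-1$ differences.
\end{proof}

\subsection{Estimators Tuned by Cross-Validation}

Theorem~\ref{thm:lip} is deterministic, so it also applies when the candidates are fitted to the data $\D_n=(X_1,\dots,X_n)$, which may now take values in any space. Consider $m$ symmetric estimators with loss vector $\boldsymbol\ell(x,\D_n)\in[-1,1]^m$ and leave-one-out risk estimates $\hat{\mathbf R}$. Take $M=0$ and $\hat w=w(-\hat{\mathbf R})$. Let $X_0$ be a new observation and $\mathbf R(\D_n)=\E[\boldsymbol\ell(X_0,\D_n)\mid\D_n]$.

\begin{proposition}\label{pro:tuned}
Suppose that $\|\nabla_i\boldsymbol\ell(x,\cdot)\|_\infty\le\epsilon_n$ for all $x$, at sample sizes $n-1$ and $n$. Suppose also that the conditional covariance of $\boldsymbol\ell(X_0,\D_n)$ given $\D_n$ lies in $\mathcal M_\Lambda$. Then
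\[
\big\|\nabla_1\big[\hat w^T\{\boldsymbol\ell(X_0,\D_n)-\mathbf R(\D_n)\}\big]\big\|_{L_2}
\le\epsilon_n+\frac{C\log(e\Lambda)\,(n^{-1}+\epsilon_n)}\delta .
\]
\end{proposition}

\begin{proof}
We have $\|\nabla_1\hat{\mathbf R}\|_\infty\le2/n+\epsilon_n$. First change the weights and keep the losses fixed. Theorem~\ref{thm:lip}(b), applied with the conditional covariance and $\gamma=1$, gives the second term. Then change the losses. The conditional standard deviation of this change is at most $\epsilon_n$.
\end{proof}

The left side is the loss stability that enters the central limit theorem of \citet{bayle2020}. If $\epsilon_n=O(1/n)$, it is $o(n^{-1/2})$ whenever $\delta\gg\log(e\Lambda)/\sqrt n$. Stability is thus preserved under tuning by CV, at a cost that depends on the number of candidates only through $\Lambda$.

\subsection{Remaining Questions}

The order $\sqrt{\log(e\Lambda)/n}$ is sharp over the class $\mathcal M_\Lambda$, but we have not determined the price of stability for each individual $\Sigma$. Theorem~\ref{thm:minimax} does treat each $\Sigma$ individually, but only for Gaussian data and up to constants. Finally, we have not optimized the constants in Theorem~\ref{thm:lip}, and a good finite-sample choice of $\delta$ requires further study.

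\end{document}
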